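# Rotting Graph-Triggered Bandits on General Graphs: The Optimal Competitive Ratio Is Θ(log² D)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a rotting graph-triggered bandit, pulling an arm wears out that arm and its neighbors in a graph. Sublinear regret is known to be achievable exactly on disjoint unions of cliques. We determine how much of the optimal reward can be secured on general graphs. On every graph of maximum degree $D$, a randomized policy with noisy bandit feedback earns an $\Omega(1/\log^2 D)$ fraction of the clairvoyant optimum, up to an additive term of order $\widetilde O(\sqrt T)$. We prove a matching lower bound, so the optimal worst-case competitive ratio is $\Theta(\log^2D)$. For guarantees that hold with high probability, the answer is spectral. On every graph with $k$ arms, the optimal ratio lies between $\lambda/2$ and $O(\min\{\lambda+\log k,\lambda^2\})$, where $\lambda$ is the largest spectral radius of an induced bipartite subgraph (and at least $1$). The expected rewards are only assumed to be bounded and non-increasing.

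## 1. Introduction

In a Multi-Armed Bandit, a learner repeatedly selects one of $k$ arms and observes a noisy reward. In *rotting* bandits, the expected rewards decrease, either with use (the *rested* case) or with time (the *restless* case). Genalti et al. (2026) unified the two cases as Graph-Triggered Bandits (GTBs), in which a pull advances the decay of every adjacent arm. For example, recommending a song may tire a user of that song and of similar ones, while leaving the rest of the catalog unaffected.

Their work establishes a dichotomy. If the graph is a disjoint union of cliques, the `RAW-UCB` algorithm of Seznec et al. (2020) has sublinear regret. On any other graph, every policy has regret at least $T/12$ on some instance. Similarity is rarely transitive, so the negative case is the typical one.

Linear regret does not tell us how much is lost. It is compatible with earning $11/12$ of the optimum. It is also compatible with nothing being much better than playing one random arm forever, which earns a fraction $1/k$. In this paper, we close this gap.

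**Contributions.**

- In Section 2, we define the competitive ratio in expectation and in probability. We then bound the optimum by a sum of static packing problems along the learner's own trajectory (Lemma 1).
- In Section 3, we prove the main result. The algorithm `Sweep-and-Harvest` has ratio $O(\log^2D)$ in expectation on every graph of maximum degree $D$, for any number of arms (Theorem 2). No policy does better by more than a constant factor in the worst case, even without noise (Theorem 3).
- In Section 4, we determine the ratio in probability of every individual graph, up to a constant factor and an additive $O(\log k)$ (Theorems 5 and 6). We also show that an additive term of nearly this size is necessary.

Appendix A discusses related work and the origin of the techniques. Appendices B and C contain the proofs for Sections 3 and 4.

## 2. Rotting Graph-Triggered Bandits

We recall the model (Section 2.1), define the objective (Section 2.2), and prove the lemma behind both upper bounds (Section 2.3).

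### 2.1 Setting

Let $\mathbf G\in\{0,1\}^{k\times k}$ be a symmetric connectivity matrix with unit diagonal, and let $D=\max_i\sum_jG_{ij}$ be its maximum degree. A set of arms is *independent* if no two distinct members are adjacent.

In round $t\in[T]$, the learner pulls an arm $I_t$, which *triggers* every arm $i$ with $G_{I_t,i}=1$. The *level* of arm $i$ is its number of triggers, $\widetilde N_{i,t}=\sum_{s\le t}G_{I_s,i}$. The learner observes $\mu_{I_t}(\widetilde N_{I_t,t})$ plus noise, which is zero-mean and $\sigma^2$-subgaussian conditionally on the past.

**Assumption 1 (Rotting).** Each $\mu_i:\{1,2,\dots\}\to[0,1]$ is non-increasing.

We set $\mu_i(0)=1$. The functions $\mu_i$ are fixed before the interaction and may depend on $T$. The learner knows $\mathbf G$, $T$ and $\sigma$.

### 2.2 Learning Problem

Let $\mathrm{Rew}=\sum_{t\le T}\mu_{I_t}(\widetilde N_{I_t,t})$, and let $J(\pi)=\mathbb E[\mathrm{Rew}]$ under policy $\pi$. The optimum $J^*$ is the largest value of $\mathrm{Rew}$ over all sequences of $T$ pulls.

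**Definition 1 (Competitive Ratios).** A ratio $\rho\ge1$ is attainable on $\mathbf G$ *in expectation* if, for every $\sigma$, there are policies $\pi_T$ with
$$\sup\,\big(J^*-\rho J(\pi_T)\big)\le o(T).$$
It is attainable *in probability* if, for every $\sigma$, there are policies $\pi_T$ with
$$\sup\,\mathbb P\big(J^*-\rho\,\mathrm{Rew}>\eta T\big)\to0\qquad\text{for every }\eta>0.$$
The suprema range over all instances on $\mathbf G$ with horizon $T$. The infima of the attainable ratios are denoted by $\rho_{\mathbb E}(\mathbf G)$ and $\rho_{\mathbb P}(\mathbf G)$.

The results of Genalti et al. (2026) give $\rho_{\mathbb E}=1$ for block-diagonal matrices, that is, disjoint unions of cliques, and $\rho_{\mathbb E}\ge12/11$ otherwise. Throughout, $\widetilde O$ hides powers of $\log k$ and $\log T$.

### 2.3 Bounding the Optimum

**Definition 2 (Feasible Sequences).** Given budgets $b\in\mathbb Z_{\ge0}^k$ and a cap $c\in\{1,2,\dots,\infty\}$, a sequence of arms $(i_1,\dots,i_r)$ is *$(b,c)$-feasible* if $r\le c$ and $\sum_{s\le t}G_{i_s,i_t}\le b_{i_t}$ for all $t\le r$. Let $\mathcal Z(b,c)$ be the set of count vectors of these sequences. For $u\in\mathbb R^k_{\ge0}$, let
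$$\Gamma(u,b,c)=\max_{z\in\mathcal Z(b,c)}u\cdot z .$$

Every $z\in\mathcal Z(b,c)$ satisfies $z\le b$.

Fix an optimal sequence $(j_t)_{t\le T}$. Let $n_t=\sum_{s\le t}G_{j_s,j_t}$ be the level of its $t$-th pull, and let $r_t=\mu_{j_t}(n_t)$, so that $J^*=\sum_tr_t$. The learner consumes the triggers of different arms at different speeds. The next lemma redistributes the optimal pulls to match those speeds.

**Lemma 1 (Splitting).** *Consider finitely many slots $p$, each with weights $u^p$, budgets $b^p$ and a cap $c^p$. Let $Q\subseteq[T]$ and $\kappa\ge1$. Suppose that each $t\in Q$ has a number $v_t\ge0$ and a distribution $q_t$ over slots such that, whenever $q_t(p)>0$,*
$$q_t(p)\le\kappa\,b^p_{j_t}/n_t,\qquad q_t(p)\le\kappa\,c^p/T,\qquad u^p_{j_t}\ge v_t .$$
*Then $\sum_{t\in Q}v_t\le8\kappa\sum_p\Gamma(u^p,b^p,c^p)$.*

*Proof.* Independently for each $t\in Q$, activate $t$ with probability $1/(4\kappa)$ and send it to a slot drawn from $q_t$. Drop an active round $t$ if its slot $p$ holds at least $b^p_{j_t}$ earlier active rounds that trigger $j_t$, or at least $c^p$ earlier active rounds. The survivors in slot $p$ form a $(b^p,c^p)$-feasible sequence.

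By Markov's inequality, an active round $t$ is dropped with probability at most
$$\sum_{p:\,q_t(p)>0}q_t(p)\sum_{s\in Q,\,s<t}\frac{q_s(p)}{4\kappa}\left(\frac{G_{j_s,j_t}}{b^p_{j_t}}+\frac1{c^p}\right)\le\frac{n_t-1}{4n_t}+\frac{t-1}{4T}\le\frac12 .$$
Hence each $t\in Q$ survives with probability at least $1/(8\kappa)$. Taking the expected weight of the survivors proves the claim. ∎

## 3. Competitive Ratio in Expectation

We first present the algorithm and its guarantee (Section 3.1), and then the matching lower bound (Section 3.2).

### 3.1 Algorithm for General Matrices

The algorithm has two kinds of moves. A *sweep* pulls every arm of a set $S$ equally often. For each pull per arm, it consumes the triggers $d=\mathbf G\mathbf 1_S$, which may be worth $D$ times what the sweep collects. A *harvest* plays a nearly best sequence for the budgets $d$. Harvests can destroy later opportunities, so they are rare and their timing is random.

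Set
$$h=\max\{2,\lceil\log_2D\rceil\},\qquad m=32h,\qquad M=14hm,\qquad B=\frac{4T}m,\qquad\beta(\ell)=\sigma\sqrt{\frac{2\ln(2T^4)}\ell}.$$

The algorithm maintains an upper confidence bound $U_i$ for each arm and an optimistic estimate $W$ of its cumulative reward. All pulls are made by one routine.

> `Batch`$(i,\ell)$: Set $W\leftarrow W+\ell U_i$. Pull arm $i$ for $\ell$ rounds, obtaining the empirical mean $\widehat\mu$. Set $U_i\leftarrow\min\{U_i,\widehat\mu+\beta(\ell)\}$.

The schedule depends on two independent uniform bits $\xi,\zeta\in\{0,1\}$.

- The run consists of *stages* $a=0,1,\dots$. Stage $a$ has the floor $\theta_a=2^{-h(2a+\xi+1)-1}$.
- Each stage consists of *windows* $w=0,1,\dots$. Window $w$ lies in *octave* $o=\lfloor w/m\rfloor$. It has batch length $\ell_w=2^o$ and cap $c_w=\lfloor B/\ell_w\rfloor$.
- Within a stage, octaves with the same value of $\lfloor(o+7h\zeta)/(14h)\rfloor$ form a *cell*, which has at most $M$ windows.
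- Independently in each cell, at most one window is *marked*, each with probability $1/(2M)$. A cell without a mark is *quiet*, which has probability at least $1/2$.

> **Algorithm 1: `Sweep-and-Harvest`.**
>
> Draw $\xi$, $\zeta$ and the marks. Set $W=1$ and $U_i=1$ for all $i$. For $a=0,1,\dots$:
>
> 1. If $\max_iU_i\le W/B$, *stop*, and play arbitrarily in the remaining rounds.
> 2. For $w=0,1,\dots$:
>    - Set $\theta=\max\{\theta_a,W/B\}$, $S=\{i:U_i>\theta\}$, $u_i=(U_i-\theta)_+$ and $d=\mathbf G\mathbf 1_S$. If $S=\emptyset$, end the stage.
>    - *Sweep.* If $w$ is unmarked, call `Batch`$(i,\ell_w)$ for each $i\in S$.
>    - *Harvest.* If $w$ is marked, compute
>      $$z\in\arg\max\Big\{\sum_iu_iz_i^{1-1/m}:z\in\operatorname{conv}\mathcal Z(d,c_w)\Big\}.\tag1$$
>      Draw a $(d,c_w)$-feasible sequence with expected count vector $z$. For each entry $i$ in order, call `Batch`$(i,\ell_w)$ if $U_i>\theta$ still holds.

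**Theorem 2 (`Sweep-and-Harvest` on General Matrices).** *There is a universal constant $C$ such that, on every Rotting GTB, Algorithm 1 satisfies*
$$J^*\le C\log^2(2D)\,J(\pi)+\widetilde O\big(kD+\sigma\sqrt{kDT}\big).$$

*Proof sketch.* With constant probability, an optimal pull corresponds to a quiet cell and lies far from the boundaries of its stage and cell. Lemma 1 charges these pulls to the optimal values of (1).

The main danger is that the arms chosen for a harvest are just about to decay. The exponent $1-1/m$ makes the maximizer hedge, so that such a decay forces the optimal value of (1) itself to fall. In each octave, either this value falls by a factor of four, and the next octave can be charged to this one, or a randomly timed harvest earns a constant fraction of it. Each window is harvested with probability $1/(2M)=\Theta(1/\log^2(2D))$, which gives the ratio. The threshold $W/B$ makes the algorithm stop within the horizon. ∎

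**Comparison with Known Algorithms.** Consider a star with $D-1$ leaves, in which the center pays $1$, the leaves pay $1/2$, and all rewards vanish after $T/(D-1)$ triggers. Without noise, `RAW-UCB` tries each arm and then plays the center. It earns about $T/(D-1)$, while the leaves offer $T/2$. Its ratio is therefore $\Omega(D)$, against $O(\log^2D)$ in Theorem 2.

**Remark 1 (Computational Complexity).** Problem (1) is solved $O(\log^2T)$ times, but its polytope may have exponentially many vertices. This difficulty is inherent. Let $\mu_i(n)=\mathbb 1\{n\le K\}$ and $T=kK$. Then $J^*$ is at least $K$ times the independence number. Conversely, first-fit coloring splits the rewarded pulls of any run into $K$ independent sets. A polynomial-time policy with the guarantee of Theorem 2 would thus approximate the independence number within a polylogarithmic factor. Approximating it within $k^{1-\eta}$ is NP-hard for every $\eta>0$ (Zuckerman, 2007), so no such policy exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

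### 3.2 Lower Bound

**Theorem 3 (Lower Bound in Expectation).** *For every sufficiently large power of two $h$, there is a graph with $2^{O(h)}$ arms for which $\rho_{\mathbb E}(\mathbf G)\ge h^2/61$. The bound holds without noise and for computationally unbounded policies.*

*Proof sketch.* The graph encodes mutually exclusive options, which die at random checkpoints. One factor $h$ comes from finding the survivor at a given time scale. The other comes from making compatible choices across $h$ scales.

A single layer of options does not give the bound. By pulling one arm of an option, the learner can see its future while keeping its other arms fresh, and it can try many options in this way. We therefore nest the choices, doubling the distance between checkpoints at each layer. This reduces the benefit of looking ahead to a constant factor, while the number of arms remains $2^{O(h)}$. ∎

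Theorems 2 and 3 together give the main result.

**Corollary 4 (Optimal Competitive Ratio).** *The supremum of $\rho_{\mathbb E}$ over graphs of maximum degree at most $D$ is $\Theta(\log^2D)$. Its maximum over graphs with at most $k$ arms is $\Theta(\log^2k)$.*

**Dependence on Graph Topology.** Block-diagonal matrices correspond to the graphs with no induced path on three vertices. The graphs of Theorem 3 are built by disjoint unions and complete joins, so they have no induced path on four vertices. The worst case thus appears already in this slightly larger class.

## 4. Competitive Ratio in Probability

Algorithm 1 may earn most of its expected reward on a small fraction of its runs. We now ask what can be guaranteed on almost every run. Define
$$\lambda=\lambda(\mathbf G)=\max_{I,I'\text{ independent}}\|\mathbf G[I',I]\|_2,\qquad\|v\|_*=\max_{I\text{ independent}}\Big(\sum_{i\in I}v_i^2\Big)^{1/2},$$
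where $\mathbf G[I',I]$ is the submatrix with rows $I'$ and columns $I$. This submatrix is the direct sum of an identity on $I\cap I'$ and the biadjacency matrix between $I'\setminus I$ and $I\setminus I'$. Hence $\lambda$ is the maximum of $1$ and the spectral radii of the induced bipartite subgraphs, with loops removed. It equals $1$ exactly when $\mathbf G$ is block-diagonal.

### 4.1 A Deterministic Algorithm

The bounds $U_i$ again start at $1$. Whenever the number of pulls of arm $i$ reaches a power of two $n$, set $U_i\leftarrow\min\{U_i,\widehat\mu+\beta(\lceil n/2\rceil)\}$, where $\widehat\mu$ averages the last $\lceil n/2\rceil$ observations of that arm.

> **Algorithm 2: `Squared-UCB`.**
>
> Set $W=0$ and $B=T/(8+\log_2k)$. While $\max_iU_i>W/B$, play the following *phase*:
>
> 1. Set $u_i=U_i\,\mathbb 1\{U_i>W/B\}$, and find an independent set $I$ maximizing $\sum_{i\in I}u_i^2$.
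> 2. Set $x_i=\lfloor2\sqrt k\,u_i/\|u\|_*\rfloor$ for $i\in I$, and $x_i=0$ otherwise.
> 3. Set $W\leftarrow W+u\cdot x$, and pull each arm $i$ exactly $x_i$ times.
>
> Play arbitrarily in the remaining rounds.

The *greedy variant* uses $B=T$ and lets $x$ be a single pull of an arm with the largest $U_i$.

**Theorem 5 (`Squared-UCB` on General Matrices).** *On every Rotting GTB, with probability at least $1-T^{-2}$, Algorithm 2 satisfies*
$$J^*\le(64\lambda+2\log_2k+16)\,\mathrm{Rew}+\widetilde O\big(\lambda(k^{3/2}+\sigma\sqrt{kT})\big).$$
*With the same probability, the greedy variant satisfies $J^*\le(16\lambda^2+2)\,\mathrm{Rew}+\widetilde O\big(\lambda^2(k+\sigma\sqrt{kT})\big)$.*

### 4.2 Lower Bound for Every Graph

**Theorem 6 (Lower Bounds in Probability).**

*(a) Every graph satisfies $\rho_{\mathbb P}(\mathbf G)\ge(1+\lambda)/2$.*

*(b) For $d\ge2$, the complete $d$-ary tree of depth $d$ has $\lambda\le2\sqrt d$ and $\rho_{\mathbb P}\ge d/32=\Omega(\log k/\log\log k)$.*

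**Dependence on Graph Topology.** Theorems 5 and 6(a) give $\rho_{\mathbb P}=\Theta(\lambda)$ whenever $\lambda=\Omega(\log k)$. The ratio is $\Theta(\sqrt d)$ on a star with $d$ leaves, and $\Theta(d)$ on $K_{d,d}$ and on the $d$-dimensional hypercube. On any family of graphs, it is bounded if and only if $\lambda$ is bounded. Part (b) shows that $\lambda$ alone does not always determine its order.

Since an independent set meets a neighborhood in at most $D$ arms, the proof for the greedy variant also gives $\rho_{\mathbb P}=O(D)$. The worst case over graphs of degree $D$ is therefore $\Theta(D)$ in probability, against $\Theta(\log^2D)$ in expectation.

## 5. Discussion and Conclusions

Rotting GTBs admit strong guarantees well beyond the graphs that allow sublinear regret. In expectation, not knowing the reward functions costs a factor $\Theta(\log^2D)$ in the worst case. With high probability, the cost is governed by a spectral radius. In both cases, the lower bounds are noiseless, and noise affects only the additive terms of the upper bounds.

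**Future Work.** We have not determined $\rho_{\mathbb E}$ for each individual graph, nor the exact order of $\rho_{\mathbb P}$ when $\lambda$ is much smaller than $\log k$. The constant in Theorem 2 is large and has not been optimized. It would also be interesting to treat unknown graphs, and to identify graph classes on which a harvest can be computed efficiently.

## Appendix A. Related Works

**Rotting Bandits.** The rested problem was studied by Heidari et al. (2016), Levine et al. (2017) and Seznec et al. (2019). Seznec et al. (2020) handle the rested and restless cases with one algorithm, and show that mixing them forces linear regret. Our use of a minimum of confidence bounds follows their index. The closest work is Genalti et al. (2026), to which the model, the learnability dichotomy and the NP-hardness of planning are due. Their reduction from independent set is the basis of Remark 1. Sato and Ito (2025) study a different model of cross-arm effects, parametrized by an interaction matrix. We know of no earlier competitive analysis of Rotting GTBs on general graphs.

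**Competitive Analysis.** For rested *rising* bandits, Patil et al. (2023) prove that the deterministic ratio is $\Theta(k)$. Blum and Ravichandran (2024) prove randomized bounds of $\Omega(\sqrt k)$ and $O(\sqrt k\log k)$, and Li (2026) studies which prior knowledge such guarantees require. Genalti et al. (2026) suggest competitive analysis for their rising model. Awerbuch et al. (1996) study irrevocable selection among options with unpredictable futures. Their use of randomly timed commitment is the conceptual ancestor of our harvests.

**Techniques.** Lemma 1 uses the sample-and-discard method familiar from contention resolution (Chekuri et al., 2014). The random offsets are a form of shifting (Hochbaum and Maass, 1985). The increasing threshold resembles those used for online knapsack (Zhou et al., 2008), and the power in (1) is related to the polynomial potentials of Audibert and Bubeck (2009). Squared weights were used for independent sets in claw-free graphs by Berman (2000). Inequality (10) below is the weighted Motzkin–Straus inequality (Motzkin and Straus, 1965; Gibbons et al., 1997).

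## Appendix B. Proofs on the Ratio in Expectation

### B.1 Proof of Theorem 2

We begin with the property of (1) that protects a harvest against sudden decay.

**Lemma 7 (Stability).** *Let $0<\varepsilon\le1/2$, $0\le u'\le u\ne0$ and $S=\operatorname{supp}u$. Let $P'\subseteq P\subseteq\mathbb R_{\ge0}^k$ be nonempty compact convex sets with $\mathbf 1_S\in P$. Let $z$ attain $\Phi=\max_{P}\sum_iu_iz_i^{1-\varepsilon}$, and let $\Phi'$ be the corresponding maximum for $u'$ and $P'$. Then*
$$u'\cdot z\ge\Phi\,(\Phi'/\Phi)^{2/\varepsilon}.$$

*Proof.* All sums are over $S$. We have $z_i>0$ on $S$, since otherwise a step of size $t$ toward $\mathbf 1_S$ would gain $\Omega(t^{1-\varepsilon})$ and lose $O(t)$. First-order optimality then gives $\sum_iu_iz_i^{-\varepsilon}z'_i\le\Phi$ for all $z'\in P$.

Let $z'$ attain $\Phi'$. By $u'\le u$ and Hölder's inequality,
$$\Phi'\le\sum_i\big(u'_iz_i^{1-\varepsilon}\big)^\varepsilon\big(u_iz_i^{-\varepsilon}z_i'\big)^{1-\varepsilon}\le\Big(\sum_iu_i'z_i^{1-\varepsilon}\Big)^\varepsilon\Phi^{1-\varepsilon}.$$
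Since $\sum_iu_i'\le\sum_iu_i\le\Phi$, Hölder's inequality also gives $\sum_iu_i'z_i^{1-\varepsilon}\le\Phi^\varepsilon(u'\cdot z)^{1-\varepsilon}$. Hence $\Phi'/\Phi\le(u'\cdot z/\Phi)^{\varepsilon(1-\varepsilon)}$. The claim follows because $\Phi'\le\Phi$ and $\varepsilon(1-\varepsilon)\ge\varepsilon/2$. ∎

Write $\mathrm{Err}$ for any deterministic quantity of order $\widetilde O(kD+\sigma\sqrt{kDT})$. We assume $B\ge kD$, since otherwise $J^*\le T\le\mathrm{Err}$.

A window is *executed* if it is reached with $S\neq\emptyset$. For such a window, let $\theta^w,S_w,u^w,d^w$ be the values computed at its start, and let $y^w$ be the levels at that time. Let $z^w$ and $\Phi_w$ be the maximizer and the value of (1), with a fixed tie-breaking rule, whether or not $w$ is marked. For windows that are not executed, set $\Phi_w=0$. We omit the stage from the notation.

**Step 1: The algorithm stops within the horizon.** Within a stage, $U$ never increases and $\theta^w$ never decreases. Therefore $S_w,u^w,d^w,c_w$ and $\Phi_w$ are non-increasing in $w$. An octave has at most one marked window, and $(m-1)/2\ge m/4$. This gives the following fact.

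> (∗) If an executed window $w$ lies in an octave $o\ge1$, every arm of $S_w$ was pulled at least $m\ell_w/4$ times in octave $o-1$.

Consequently $\ell_w|S_w|\le4T/m=B$. This also holds in octave $0$, because $k\le B$. So every window makes at most $B$ pulls, and $\mathbf 1_{S_w}\in\mathcal Z(d^w,c_w)$.

Suppose that a window of stage $a$ is executed after more than $T-B=(8h-1)B$ pulls. The earlier windows then contain $4h$ consecutive groups, each with at least $B$ and fewer than $2B$ pulls. Every pull adds at least the current threshold $\theta$ to $W$. Thus $W/B\ge\theta_a$ after the first group, and each further group at least doubles $W$. It follows that $W/B\ge2^{2h+1}\theta_a$.

For $a=0$, this is at least $1$. For $a\ge1$, it is at least $\theta_{a-1}$, and all $U_i$ have been at most $\max\{\theta_{a-1},W/B\}$ since stage $a-1$ ended. In both cases $S=\emptyset$, a contradiction. So no window overruns the horizon.

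A stage $a\ge1$ passes the stopping test only if $\theta_{a-1}>W/B\ge1/T$. There are therefore $O(\log T)$ stages, each with $O(\log T)$ executed octaves, and the algorithm stops. From now on, $W$ denotes its final value.

**Step 2: Concentration.** Let $\mathcal E$ be the event that, in every batch, the empirical mean is within $\beta(\ell)$ of the average expected reward of that batch. There are at most $T$ batches, and each length is chosen before the batch starts. Hence $\mathbb P(\mathcal E^c)\le T^{-3}$. On $\mathcal E$:

- $U_i\ge\mu_i(n)$ whenever the current level of $i$ is at most $n$;
- after a batch of length $\ell$ that starts with arm $i$ at level at least $n$, we have $U_i\le\mu_i(n)+2\beta(\ell)$.

The first batch of an arm has length $1$. By (∗), each later batch is at most twice as long as the previous batch of that arm, whose length we call $\ell'$. Its contribution to $W$ is thus at most twice the total expected reward of that previous batch, plus $4\ell'\beta(\ell')$. A window has at most $kD$ batches, so there are $\widetilde O(kD)$ batches in all. By Cauchy–Schwarz,
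$$W\le2\,\mathrm{Rew}+\mathrm{Err}\qquad\text{on }\mathcal E.\tag2$$

**Step 3: The value of a harvest.** For an executed window, define
$$g_w=\ell_w\sum_iz_i^w\big(\mu_i(y_i^w+\ell_wd_i^w)-\theta^w\big)_+,$$
and set $g_w=0$ otherwise. For a fixed instance, this is a function of the history before $w$.

Suppose that $w$ is marked. By feasibility, the level of arm $i$ is at most $y_i^w+\ell_wd_i^w$ until its last entry in the drawn sequence has been processed. If $\mu_i(y_i^w+\ell_wd^w_i)>\theta^w$, then on $\mathcal E$ none of its batches is skipped. The harvest therefore earns at least $g_w$ with $z^w$ replaced by the drawn count vector.

The latter quantity is at most $T$ and has conditional mean $g_w$. There are $O(\log^2T)$ harvests and $\mathbb P(\mathcal E^c)\le T^{-3}$, so $\mathbb E\sum_{w\text{ marked}}g_w\le J(\pi)+O(1)$.

Given $\xi$ and $\zeta$, the history before $w$ has the same law whether we condition on $w$ being marked or on its cell being quiet. Hence
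$$\mathbb E\big[g_w\mathbb 1\{w\text{ marked}\}\big]=\frac{\mathbb E[g_w\mid\text{quiet}]}{2M}\ge\frac{\mathbb E[g_w\mathbb 1\{\text{quiet}\}]}{2M}.$$
Writing $g_{\rm quiet}$ for the sum of $g_w$ over all windows of quiet cells, we obtain
$$\mathbb E[g_{\rm quiet}]\le2M\big(J(\pi)+O(1)\big).\tag3$$

**Step 4: The potential in a quiet cell.** Work on $\mathcal E$, and let $A_o=m2^o\Phi_{om}$. We claim that every octave $o$ of a quiet cell satisfies
$$A_{o+1}\le\tfrac12A_o+2^{10}\sum_{w\text{ in octave }o}g_w+\mathrm{Err}.\tag4$$
This is immediate if $\Phi_{(o+1)m}\le\Phi_{om}/4$, so assume the opposite. Then all windows up to $(o+1)m$ are executed.

Let $\ell=2^o$ and $w\in\{om,om+2,\dots,om+m-2\}$. Both $w$ and $w+1$ are sweeps. If $u_i^{w+2}>0$, then arm $i$ has a batch in window $w+1$, starting at level at least $y_i^w+\ell d_i^w$. Therefore, for all $i$,
$$u_i^{w+2}\le\big(\mu_i(y_i^w+\ell d_i^w)-\theta^w\big)_++2\beta(\ell).$$
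Since $\|z^w\|_1\le\min\{kD,T/\ell\}$, we have $\ell\beta(\ell)\|z^w\|_1\le\beta(1)\sqrt{kDT}$. Lemma 7 with $\varepsilon=1/m$ now gives
$$g_w+\mathrm{Err}\ge\ell\,u^{w+2}\cdot z^w\ge\ell\,\Phi_{(o+1)m}\,(\Phi_{w+2}/\Phi_w)^{2m}.$$
The product of the $m/2$ ratios $\Phi_{w+2}/\Phi_w$ exceeds $1/4$. By the AM–GM inequality, the right-hand sides sum to at least $(m/2)\,\ell\,\Phi_{(o+1)m}4^{-4}=2^{-10}A_{o+1}$. This proves (4).

Let $o_0$ be the first octave of a quiet cell. If $o_0=0$, call all its octaves *usable*. Otherwise, call its octaves $o\ge o_0+h$ usable. Iterate (4) and sum over the usable octaves that are executed. The initial term is bounded using $\Phi_w\le D\sum_iu^w_i$:

- If $o_0=0$, it contributes at most $2A_0\le2mkD$.
- If $o_0>0$, it contributes at most $2^{1-h}A_{o_0}\le2m2^{o_0}\sum_iu_i^{o_0m}$. By (∗), this is at most $8$ times the increase of $W$ during octave $o_0-1$.

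Summing over all stages and quiet cells gives
$$\sum_{o\text{ usable}}A_o\le2^{11}g_{\rm quiet}+8W+\mathrm{Err}.\tag5$$

**Step 5: Assigning optimal pulls to cells.** Let $o_t=\lfloor\log_2n_t\rfloor$. Call round $t$ of the optimal sequence *eligible* if:

1. $2\theta_a<r_t\le2^{h+1}\theta_a$ for some stage $a=a_t$;
2. $(o_t+7h\zeta)\bmod14h\ge7h$;
3. the cell of stage $a_t$ that contains octave $o_t$ is quiet.

If $r_t>0$, condition 1 holds for exactly one value of $\xi$, and condition 2 for exactly one value of $\zeta$. So $t$ is eligible with probability at least $1/8$.

Let $y^{(a)}$ be the learner's levels after all stages before $a$, or at the stopping time if it stops earlier. We discard two kinds of eligible rounds.

First, discard those with $r_t\le2W/B$. Their total reward is at most $2TW/B=16hW$.

Second, discard those with $n_t<4y_{j_t}^{(a_t)}$. Let $T_a$ be the number of pulls in stage $a$. Optimal pulls of the same arm have distinct levels, so at most $4\sum_iy_i^{(a)}\le4D\sum_{a'<a}T_{a'}$ such rounds have $a_t=a$. Since $\theta_{a-1}=4^h\theta_a$, their total reward is at most
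$$\sum_{a\ge1}8\theta_{a-1}\sum_{a'<a}T_{a'}\le16\sum_{a'}T_{a'}\theta_{a'}\le16W.$$

Let $Q$ be the set of remaining eligible rounds. Fix $t\in Q$, and write $i=j_t$ and $a=a_t$. On $\mathcal E$, as long as the level of $i$ is at most $n_t$, we have $U_i\ge r_t>2\max\{\theta_a,W/B\}$. Since $y^{(a)}_i\le n_t/4$, the algorithm enters stage $a$. Every window of that stage that starts with $i$ below level $n_t$ is executed and has $u_i^w\ge r_t/2$.

We claim that the triggers of $i$ numbered in $(n_t/2,n_t]$ all occur in usable octaves of the cell in condition 3. They occur by the end of octave $o_t$, because $m2^{o_t}\ge n_t$. If the cell starts at $o_0=0$, the claim follows.

Otherwise, condition 2 gives $o_t\ge o_0+7h$. A window triggers an arm at most $D^2\ell_w$ times, and $m\le2^{3h}$. The level of $i$ before octave $o_0+h$ is therefore at most
$$n_t/4+mD^22^{o_0+h}\le n_t/4+2^{o_0+6h}\le n_t/2,$$
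which proves the claim.

**Step 6: Conclusion.** For each executed window $w$ in a usable octave, create $\ell_w$ slots with data $(u^w,d^w,c_w)$. In octave $0$, we may replace the cap by $\infty$, since $c_w\ge kD$ never binds.

Define $q_t$ as follows. Choose a uniform integer in $(n_t/2,n_t]$, take the window in which $i=j_t$ receives the trigger with that number, and choose one of its slots uniformly. This window is a sweep and triggers $i$ exactly $\ell_wd_i^w$ times. Hence each of its slots has $q_t(p)\le2d_i^w/n_t$.

If $q_t(p)>0$ and $w$ is not in octave $0$, then (∗) gives $n_t>y_i^w\ge m\ell_wd^w_i/4$. Thus $q_t(p)\le8/(m\ell_w)\le4c_w/T$.

Lemma 1 therefore applies, for the realized run, with $\kappa=4$ and $v_t=r_t/2$. Feasible counts are at most $D$, so $\Gamma(u^w,d^w,c_w)\le D^{1/m}\Phi_w\le2\Phi_w$. It follows that $\sum_{t\in Q}r_t\le128\sum_{o\text{ usable}}A_o$. With (5), on $\mathcal E$,
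$$\sum_{t\text{ eligible}}r_t\le2^{18}g_{\rm quiet}+(16h+1040)W+\mathrm{Err}.$$
Off $\mathcal E$, the left-hand side is at most $T$. Taking expectations and using (2) and (3) yields
$$J^*/8\le\big(2^{19}M+32h+2080\big)J(\pi)+\mathrm{Err}.$$
Since $M=448h^2$, the theorem follows. ∎

### B.2 Proof of Theorem 3

The notation of this subsection is independent of Algorithm 1. Let $h=2^r$ and $N=h^5$. For an integer $K$ chosen below, let $S_l=Kh^24^l$ for $l\in[h]$. There is no noise. Each arm has a *value* $v$ and a *lifetime* $b$, meaning that $\mu(n)=v\,\mathbb 1\{n\le b\}$.

**Construction.** Given a random instance $H$ and *checkpoints* $s_1<\dots<s_c$, build a *gadget* $X$ as follows.

- For each string $A\in[4]^c$, there is an *option*, also denoted by $A$. It is the disjoint union of $N$ independent copies of $H$.
- Any two arms in different options are adjacent.
- A *secret* $\chi^X\in[4]^c$ is drawn uniformly. The *cutoff* of $A$ is the first $s_i$ with $A_i\ne\chi_i^X$, or $\infty$ if there is none. All lifetimes in $A$ are capped at this cutoff.

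A *tower* over $H$ is obtained by applying this operation $r+1$ times. Application $j=0,\dots,r$ creates the gadgets and options of *height* $j$. We use the following objects.

- A *leaf* of scale $l$ is an independent set of $L$ arms with value $4^{-l}$ and lifetime $S_l$.
- The *inner tower* of scale $l$ is a tower over this leaf. Its checkpoints at height $j$ are $S_l(2^ji/h)^2$ for $1\le i<h/2^j$.
- A *bundle* is the disjoint union of $h$ independent inner towers, one of each scale.
- The instance is the *outer tower* over a bundle. Its checkpoints at height $j$ are $S_{2^ji}$ for $1\le i<h/2^j$.

At height $r$ there are no checkpoints, so every tower has a single top option. For an option $A$, let $b_A$ be the minimum of $S_h$, the cutoffs of $A$ and of all options containing it, and $S_l$ if $A$ belongs to an inner tower of scale $l$.

Each tower has fewer than $2h$ checkpoints over all heights. The number of leaves is thus $\Lambda\le hN^{2r+2}4^{4h}=2^{O(h)}$. Set $L=\Lambda h^24^h$. The graph has $k=\Lambda L=2^{O(h)}$ arms and depends on neither $K$ nor the secrets. Set
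$$K=\lfloor T/(kh^24^h)\rfloor,\qquad V=N^{2r+2}LK.$$
For this fixed graph, $V=\Omega(T)$.

Following the secret option in every gadget gives an independent set with $N^{2r+2}$ leaves of each scale, all with their full lifetimes. Each of its arms yields $Kh^2$, and at most $kS_h\le T$ pulls are needed. Thus, for all secrets,
$$J^*\ge Vh^3.\tag6$$
It suffices to show that every deterministic policy has $\mathbb E[\mathrm{Rew}]\le61Vh$ over the secrets. Randomized policies are then handled by conditioning on their random seed.

**Step 1: Clocks and lags.** Let $Y$ be a gadget or an option. Every arm outside $Y$ is adjacent to all of $Y$ or to none of it. Let $p_Y(t)$ count the pulls inside $Y$ up to round $t$, and let $e_Y(t)$ count the pulls of outside arms adjacent to $Y$.

The *clock* of a gadget $X$ is $e_X+p_X$. It grows by at most one per round and bounds the level of every arm of $X$ from above. It also equals $e_A+p_A$ for each option $A$ of $X$. Extend the run by unrewarded round-robin pulls until all clocks reach $S_h$.

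Let $\tau_X(s)$ be the first time the clock equals $s$. The *lag* of an option $A$ of $X$ is
$$x_A(s)=p_A(\tau_X(s))=s-e_A(\tau_X(s)).$$
It is non-decreasing and $1$-Lipschitz, with $x_A(0)=0$.

Suppose that $X$ is one of the $N$ gadgets forming an option $P$. Then $e_X=e_P$, and the clock of $X$ reaches $s$ no earlier than the clock of the gadget that has $P$ as an option. Hence
$$\sum_{A\text{ option of }X}x_A(s)=s-e_P(\tau_X(s))\le x_P(s).\tag7$$

**Step 2: Reward is bounded by lags.** Call a leaf *exploited* if it yields a positive reward at some pull after its first $S_h$ pulls. Two adjacent leaves cannot both be exploited, because the first to receive $S_h$ pulls exhausts the other. So in each gadget, at most one option contains exploited leaves. *Select* that option, or an arbitrary one if there is none.

The first $S_h$ pulls of all leaves yield at most $\Lambda S_h=LK\le V$ in total.

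Consider an exploited leaf of scale $l$, lying in the height-$0$ inner option $A$. Let $t_0$ be the time of its $S_h$-th pull. All gadgets containing it then have clock at least $S_h$. Its arms have lifetime $b_A$ and level at least $e_A(t_0)\ge b_A-x_A(b_A)$. After $t_0$, the leaf therefore yields at most
$$L\,4^{-l}x_A(b_A).\tag8$$
Since $x_A(b_A)\le S_l$, this shows in particular that $\mathrm{Rew}\le V+Vh^3$ always.

**Step 3: Lags are small on average.** We define a function $f_A$ for each option, and numbers $\omega,\gamma$ for each tower.

- In the outer tower, let $f_A(s)=\sum_{l:\,S_l\le s}x_A(S_l)/S_l$, $\omega=h$ and $\gamma=1$.
- In an inner tower of scale $l$ inside the height-$0$ outer option $O$, let $f_A=x_A$, $\omega=\min\{b_O,S_l\}$ and $\gamma=2\sqrt{\omega S_l}/h$.

In both cases, the functions $f_A$ are non-decreasing and satisfy (7). Also, $f_A(b_A)\le\omega$ and $\omega/h\le\gamma$.

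Let $A$ have height $j$, and let $s$ be the last checkpoint of its gadget strictly below $b_A$, with $s=0$ if there is none. Then
$$f_A(b_A)-f_A(s)\le2^j\gamma.\tag9$$
In the outer tower, this holds because $(s,b_A]$ contains at most $2^j$ of the numbers $S_l$. In an inner tower, it follows from
$$b_A-s\le2\sqrt\omega\,(\sqrt{b_A}-\sqrt s)\le2\sqrt\omega\cdot2^j\sqrt{S_l}/h.$$

Now fix an option $P$ of height $j\ge1$. For each of the $N$ gadgets $X$ forming it, with checkpoints $s_i$ and $s_0=0$, let
$$F_X=\sum_{i:\,s_i<b_P}\ \sum_{A:\,A_i=\chi^X_i}\big(f_A(s_i)-f_A(s_{i-1})\big).$$
An option $A$ of $X$ agrees with the secret at all checkpoints below $b_A$, and $b_A\le b_P$. With (9), this gives $f_A(b_A)\le2^{j-1}\gamma+F_X$.

Condition on all secrets except those of these $N$ gadgets. This fixes $b_P$ and $\omega$. Reveal each symbol $\chi_i^X$ at time $\tau_X(s_i)$, breaking ties in a fixed order. Up to and including that time, all arms of $X$ have level at most $s_i$, so no observation depends on this symbol. The symbol is thus uniform when revealed, while the increments $f_A(s_i)-f_A(s_{i-1})$ are already determined.

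Each inner sum in $F_X$ therefore has conditional mean $\frac14\sum_A(f_A(s_i)-f_A(s_{i-1}))$. By (7), each inner sum lies in $[0,\omega]$, and for each $X$ the conditional means add up to at most $f_P(b_P)/4$. At most $Nh$ symbols are revealed. By Azuma's inequality,
$$\frac1N\sum_XF_X\le\frac{f_P(b_P)}4+\frac\omega h,$$
except with probability $\exp(-N/(2h^3))=\exp(-h^2/2)$. There are $2^{O(h)}$ options. For large $h$, the inequality thus holds for all $P$ simultaneously with probability at least $1-h^{-2}$. Assume this event.

Call an option *reached* if it and all options above it in its tower are selected. A tower has $N^{r-j}$ reached options of height $j$. Let $\bar f_j$ be the average of $f_A(b_A)$ over them. We have shown that
$$\bar f_r\le2^r\gamma,\qquad\bar f_{j-1}\le2^{j-1}\gamma+\gamma+\bar f_j/4 .$$
By downward induction, $\bar f_j\le2^{j+2}\gamma$. In particular, $\bar f_0\le4\gamma$ in every tower.

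**Step 4: Summing over scales.** Fix a reached height-$0$ outer option $O$, and write $b_O=S_{l_O}$. By (8) and $\bar f_0\le4\gamma$, the exploited leaves of an inner tower of scale $l$ in $O$ yield, after their first $S_h$ pulls, at most
$$N^{r+1}L\,4^{-l}\cdot4\gamma=8N^{r+1}LKh\,\min\{1,2^{l_O-l}\}.$$

Suppose that this tower has an exploited leaf. At the time $t_0$ of Step 2, we have $e_O(t_0)<S_l$, and the clock of the gadget of $O$ is at least $S_h$. So $x_O(S_{l'})\ge S_{l'}-S_l\ge\frac34S_{l'}$ for all $l<l'\le l_O$. This implies $l\ge l_O-\frac43f_O(b_O)$. The sum of $\min\{1,2^{l_O-l}\}$ over these scales is at most $\frac43f_O(b_O)+2$.

There are $N^r$ reached options $O$, each with $N$ bundles, and the average of $f_O(b_O)$ is at most $4$. On the event of Step 3, therefore,
$$\mathrm{Rew}\le V+8Vh\big(\tfrac{16}3+2\big)\le V+59Vh.$$
Including the complementary event gives $\mathbb E[\mathrm{Rew}]\le V+59Vh+h^{-2}Vh^3\le61Vh$. Together with (6) and $V=\Omega(T)$, this proves the theorem. ∎

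## Appendix C. Proofs on the Ratio in Probability

### C.1 Proof of Theorem 5

**Lemma 8 (Norm Bound).** *For all weights $u$ and budgets $b$, we have $\Gamma(u,b,\infty)\le2\|u\|_*\|b\|_*$.*

*Proof.* We first recall why, for $v,z\ge0$,
$$v\cdot z\le\|v\|_*\sqrt{z^\top\mathbf Gz}.\tag{10}$$
Take a maximizer of $2v\cdot z-z^\top\mathbf Gz$ over $z\ge0$ with minimal support. If two adjacent arms were in the support, the objective would be affine when mass is moved between them, and one of them could be removed. So the support is independent, and the maximum is at most $\|v\|_*^2$. Rescaling $z$ gives (10).

Now let $z\in\mathcal Z(b,\infty)$. Charging each pair of mutually triggering pulls to the later one gives
$$z^\top\mathbf Gz\le2b\cdot z\le2\|b\|_*\sqrt{z^\top\mathbf Gz}.$$
Thus $\sqrt{z^\top\mathbf Gz}\le2\|b\|_*$, and (10) with $v=u$ concludes the proof. ∎

We assume $B\ge2k$, since otherwise $T$ is absorbed by the additive term. Because $\sum_{i\in I}u_i\le\sqrt k\|u\|_*$, every phase satisfies
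$$\|x\|_1\le2k,\qquad\|x\|_2\le2\sqrt k,\qquad u\cdot x\ge\sqrt k\,\|u\|_*>0.$$
The support of $x$ is independent, so $\|\mathbf Gx\|_*\le\lambda\|x\|_2$. Lemma 8 gives
$$\Gamma(u,\mathbf Gx,\infty)\le4\lambda\,u\cdot x.\tag{11}$$

**Termination.** Suppose that a phase starts after more than $T-B$ pulls, and let $\bar U=\max_iU_i$ at that time. The earlier phases contain more than $3+\frac12\log_2k$ consecutive groups, each with at least $B$ and fewer than $2B$ pulls.

Every earlier pull added at least $\bar U/(2\sqrt k)$ to $W$, and also at least the value of $W/B$ at the start of its phase. So $W/B\ge\bar U/(2\sqrt k)$ after the first group, and each further group doubles $W$. This gives $W/B\ge\bar U$, a contradiction. The loop thus ends within the horizon. Let $W$ denote its final value.

**Concentration.** By optional skipping and a union bound, with probability at least $1-T^{-2}$, every empirical mean used by the algorithm is within its radius $\beta$ of the corresponding average of expected rewards. On this event, $U_i\ge\mu_i(n)$ whenever the level of $i$ is at most $n$.

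Each block of pulls between updates of an arm is at most twice as long as the previous block. As in (2), the sum of the current bounds $U_{I_t}$ over the pulls of the loop is at most $k+2\,\mathrm{Rew}+\widetilde O(\sigma\sqrt{kT})$. The quantity $W$ instead uses the bounds from the start of each phase. This adds at most $2k^{3/2}$, since $x_i\le2\sqrt k$ and each $U_i$ falls by at most $1$ overall. Hence
$$W\le2\,\mathrm{Rew}+\widetilde O(k^{3/2}+\sigma\sqrt{kT}).\tag{12}$$

**Comparison with the optimum.** Let $Q=\{t:r_t>W/B\}$. For $t\in Q$, the final bound $U_{j_t}$ is below $r_t$, so the loop triggered $j_t$ more than $n_t$ times.

Create one slot $(u,\mathbf Gx,\infty)$ for each phase. Let $q_t$ select the phase that contains a uniformly chosen trigger among the first $n_t$ triggers of $j_t$. At the start of that phase, $u_{j_t}=U_{j_t}\ge r_t$. Lemma 1 with $\kappa=1$ and (11) give
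$$J^*\le TW/B+32\lambda W=(8+\log_2k+32\lambda)W.$$
With (12), this is the first claim.

**The greedy variant.** Every pull adds the largest current bound to $W$, so the loop ends after at most $T$ pulls. Inequality (12) holds with $k$ in place of $k^{3/2}$.

When $x$ is one pull of arm $i$, a $(\mathbf Gx,\infty)$-feasible sequence lists an independent set $I'$ of arms triggered by $i$. Its size is $\|\mathbf G[I',\{i\}]\|_2^2\le\min\{\lambda^2,D\}$. Thus (11) holds with $\min\{\lambda^2,D\}$ in place of $4\lambda$, and $J^*\le(1+8\min\{\lambda^2,D\})W$. ∎

### C.2 Proof of Theorem 6

Let $J^*(v,b)$ be the optimum of the noiseless instance $\mu_i(n)=v_i\mathbb 1\{n\le b_i\}$. If $I$ is a nonempty independent set, pulling its arms until they are exhausted or the horizon ends shows that
$$J^*(v,b)\ge\min\Big\{\sum_{i\in I}v_ib_i,\ T\min_{i\in I}v_i\Big\}.\tag{13}$$

**Lemma 9 (Derandomization).** *Suppose that $\rho$ is attainable in probability. Fix $v\in[0,1]^k$ and $\eta\in(0,1)$. For all large $T$, there is a sequence $(i_t)_{t\le T}$, with level vectors $y^t$ and sums $R_t=\sum_{s\le t}v_{i_s}$, such that*
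$$\rho R_T\ge T\max_iv_i-\eta T,\qquad\rho R_t\ge J^*(v,y^t)-\eta T\quad\text{for all }t\le T.$$

*Proof.* Let $\delta=\eta/(1+\rho k)$. Consider the instances $(v,b)$ whose lifetimes are multiples of $\lfloor\delta T\rfloor$ in $[0,2T]$. Their number is bounded independently of $T$. By a union bound, for large $T$, some random seed of the policy gives $\rho\,\mathrm{Rew}\ge J^*-\delta T$ on all of them.

Take the sequence played with this seed when all lifetimes are at least $T$. It satisfies the first inequality. For the second, round $y^t$ up to a grid vector $b$. On the instance $(v,b)$, the first $t$ rounds are unchanged, and at most $k\delta T$ further reward is available. Hence $\rho(R_t+k\delta T)\ge J^*(v,y^t)-\delta T$. ∎

**Part (a).** The claim is trivial for $\lambda=1$. Otherwise, take a connected induced bipartite subgraph with spectral radius $\lambda$. Let $v$ be its Perron vector, scaled to have maximum $1$ and extended by zero. Let $v_{\min}$ be its smallest positive entry.

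We have $\mathbf Gv\ge(1+\lambda)v$ entrywise, so the sequence of Lemma 9 satisfies $v\cdot y^t\ge(1+\lambda)R_t$. Applying (13) to the better side of the bipartition gives
$$J^*(v,y^t)\ge\min\{(1+\lambda)R_t/2,\ v_{\min}T\}.$$

Fix $0<\alpha\le\min\{1/(2\rho),\,v_{\min}/(1+\lambda)\}$ and take $\eta<1/2$. Then $R_T\ge\alpha T$. At the first round with $R_t\ge\alpha T$, Lemma 9 gives
$$\rho(\alpha T+1)\ge(1+\lambda)\alpha T/2-\eta T.$$
Letting $T\to\infty$ and then $\eta\to0$ yields $\rho\ge(1+\lambda)/2$.

**Part (b).** The adjacency matrix of the tree is the sum of its parent-to-child matrix and the transpose, each of norm $\sqrt d$. So $\lambda\le2\sqrt d$. Also, $k\le d^{d+1}$.

Suppose that some $\rho<d/32$ is attainable. Give the vertices at depth $l$ the value $2^{-l}$, and apply Lemma 9 with $\eta=2^{-d-4}$ and $T$ large. For $0\le l\le d$, let $a_l=2^{-l}T/(4\rho)$, and let $t_l$ be the first round with $R_t\ge a_l$. These rounds exist because $\rho R_T\ge T/2$.

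Fix $l<d$, and let $R'$ be the part of $R_{t_l}$ earned at depths at most $l$. Each such pull triggers $d$ children of half its value. So the sum of $v_iy_i^{t_l}$ over depths at most $l+1$ is at least $dR'/2$. Applying (13) to the even or the odd depths in this range gives
$$\min\{dR'/4,\ 2\rho a_l\}\le\rho(a_l+1)+\eta T<2\rho a_l.$$
Hence $R'<8\rho a_l/d<a_l/4$.

Between $t_{l+1}$ and $t_l$, the sequence earns at least $a_l/2-1$. At least $a_l/8$ of this comes from arms of value at most $2^{-l-1}$, which takes at least $T/(16\rho)$ rounds. The $d$ intervals are disjoint, so $\rho\ge d/16$, a contradiction. ∎
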